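# Promotion Optimization from Low-Order Contributions: The Exact Rate under Mixed Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer can test a few promotions at a time but must choose a calendar that contains many. The $App(\kappa)$ method of Cohen, Kalas, and Perakis adds up the contributions of all sets of at most $\kappa$ promotions, and its guarantees require additive cross-item effects. We determine how much these contributions reveal under mixed logit demand with arbitrary heterogeneity. Suppose that margins are bounded and that promotions raise each shopper's total attraction by a factor of at most $\lambda$, and let $\rho=(\lambda-1)/(\lambda+1)$. Multiplying the contributions of each order by an explicit weight gives an integer program whose solution loses $O_\lambda(\kappa\rho^\kappa)$ per shopper, for any number of items, horizon, price ladders, and business rules. This exponential rate is optimal: every method that sees only the sales of calendars with at most $\kappa$ promotions loses $\Omega_\lambda(\kappa^{-3}\rho^\kappa)$ on some instance. Without the weights, $App(\kappa)$ can forfeit almost the entire profit when $\lambda>2$ and $\kappa$ is even. Under similar bounds on the effect of promotions, we also prove geometric convergence for general independent utility shocks and for logit choice among baskets of bounded size. The results assume exact expected sales and concern the accuracy of the integer program, not the time needed to solve it.

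**Keywords:** promotions • mixed logit • approximation hierarchies • conformal mapping

## 1. Introduction

A category manager chooses among exponentially many promotion calendars. The evidence for this choice usually comes from small departures from regular prices, such as one item on promotion or two items promoted together. The manager needs to know whether such evidence is enough to plan a calendar with hundreds of promotions.

Cohen et al. (2021) turn this idea into a hierarchy of integer programs. The objective of $App(1)$ is the sum of the contributions of single promotions, $App(2)$ adds those of pairs, and $App(\kappa)$ continues up to sets of size $\kappa$. They prove that pairs capture all cross-item effects when these effects are additive. For other demand models, they report that $App(2)$ often performs well but give no guarantee.

Additivity fails in standard models of consumer choice. A shopper who has been won by one promotion cannot be won again by a second, so even a single logit model has interactions of every order. Rational choice alone does not make these interactions predictable. For unrestricted random utility models on $N$ products, one must observe assortments of size about $\sqrt N$ to predict larger ones (Chierichetti et al. 2024). The question is therefore whether an order that does not grow with the category can suffice.

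In this paper, we answer the question for mixed logit demand. The required order is governed by one number, the *lift* $\lambda$, which bounds the factor by which promotions raise a shopper's total attraction. Let $\mathcal R(\lambda,\kappa)$ be the smallest worst-case loss per shopper attainable from calendars with at most $\kappa$ promotions, with margins in $[-1,1]$. We prove that, for some $c(\lambda)>0$,

$$
\frac{c(\lambda)}{\kappa^{3}}\left(\frac{\lambda-1}{\lambda+1}\right)^{\kappa}\le \mathcal R(\lambda,\kappa)\le 300\,\lambda^2(\kappa+1)\left(\frac{\lambda-1}{\lambda+1}\right)^{\kappa}. \tag{1}
$$

### 1.1. Contributions

- **We locate the point at which $App(\kappa)$ breaks down.** Its worst-case prediction error is of order $(\lambda-1)^\kappa$. When $\lambda>2$, each even level of the hierarchy can select a calendar that earns almost nothing.
- **We repair the hierarchy for every finite lift.** It suffices to multiply the contributions of order $k$ by a weight that depends only on $k$, $\kappa$, and $\lambda$. The variables and constraints are unchanged, and the distribution of shoppers need not be known.
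- **We prove that no method has a better exponential rate.** The lower bound allows item-level sales data, randomization, and unlimited computation. It holds with one period, two prices, and no business rules.
- **We extend the analysis.** The same exact rate governs the prediction of large assortments from small ones when no-purchase probabilities are bounded below. Geometric convergence persists for nonlogit independent shocks and for complements bought in bounded baskets, although we do not claim optimal rates in these two cases.

### 1.2. Literature Review

#### 1.2.1. Promotion Optimization

Cohen et al. (2017) bound the performance of a linear approximation for one item. Cohen et al. (2021) introduce $App(\kappa)$ and extend that bound to additive cross-item effects. Cohen-Hillel et al. (2023) study peak-end demand. Zhu et al. (2026) use higher-order variables to obtain exact formulations of logit-based pricing. Their formulations start from the parameters of the choice model, whereas ours uses only the profits of small calendars.

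#### 1.2.2. Choice Modeling

Mixed logit can approximate general random utility models (McFadden and Train 2000), although the lift may then be unbounded. Fox et al. (2012) identify its mixing distribution from continuous variation in covariates. Blanchet et al. (2016) approximate choice models using data on single stock-outs, and Monardo (2026) discusses expansions by interaction order in demand estimation.

The closest work is that of Chierichetti et al. (2024), who prove that assortments of size $\Theta(\sqrt N)$ are necessary and sufficient to predict an arbitrary random utility model to constant accuracy. The same scale governs approximate inclusion–exclusion (Linial and Nisan 1990, Kahn et al. 1996). For mixed logit with bounded lift, we remove the dependence on $N$ and find the exact exponential rate.

#### 1.2.3. Analytic Continuation

Summing a truncated series after a conformal change of variable is classical. Costin and Dunne (2022) study its optimality, and Barvinok (2016) develops related methods for partition functions. Our Lemma 1 is this standard device. The curve in Section 3.1 is known as a limit set of zeros of hypergeometric polynomials (Driver and Duren 1999, Duren and Guillou 2001). Our lower bound uses the Bernstein–Walsh maximum-principle argument and a classical Lagrange series. Our contribution is to prove that this curve controls all logit profit functions at once, to compute the resulting rate, and to construct matching instances.

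#### 1.2.4. Structure of the Paper

Section 2 states the model. Section 3 proves (1), and Section 4 draws its consequences. Section 5 treats other demand models, and Section 6 concludes. The longer technical proofs are in the appendix.

## 2. Problem Formulation

There are $N$ items and $T$ periods. We call an item–period pair a *slot*. Slot $v$ has a finite price ladder whose largest element is the regular price $\bar p_v$. A calendar $\mathbf p$ assigns a price to each slot, and $S(\mathbf p)=\{v:p_v<\bar p_v\}$ is its set of promotions.

### 2.1. Assumptions

Shoppers have total mass one, and their types $\theta$ follow an arbitrary distribution. The unit margin $m_v(p_v)$ is price minus cost. We choose the monetary unit so that $|m_v|\le1$. Negative margins, as for loss leaders, are allowed.

**Assumption 1.** *A shopper of type $\theta$ buys in slot $v$ with probability $w_{\theta v}(p_v)/D_\theta(\mathbf p)$, where*
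$$D_\theta(\mathbf p)=w_{\theta0}+\sum_v w_{\theta v}(p_v)>0 .$$
*The attractions are nonnegative, and $w_{\theta v}(p_v)\ge w_{\theta v}(\bar p_v)$.*

A type whose attractions extend over several periods shifts purchases toward promoted periods. The model therefore includes dips before and after a promotion, as well as substitution across items.

**Assumption 2.** *There is a known $\lambda>1$ such that $D_\theta(\mathbf p)\le\lambda D_\theta(\bar{\mathbf p})$ for every type and every feasible calendar.*

For example, if $w_{\theta v}(p)\propto e^{-\beta_\theta p}$ with $0\le\beta_\theta\le\beta$, and discounts are at most $d$, one can take $\lambda=e^{\beta d}$. Throughout, we write
$$a=\lambda-1,\qquad q=\frac a\lambda,\qquad \rho=\rho(\lambda)=\frac{\lambda-1}{\lambda+1}.$$

### 2.2. Business Rules

The feasible calendars form an arbitrary nonempty set $\mathcal P$. This covers limits on the number of promotions, no-touch constraints, interitem price constraints, and simultaneous promotions.

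### 2.3. Problem Formulation

The retailer maximizes
$$\Pi(\mathbf p)=\mathbb E_\theta\left[\frac{\sum_v m_v(p_v)w_{\theta v}(p_v)}{D_\theta(\mathbf p)}\right]$$
over $\mathcal P$. The *loss* of a calendar is the optimal profit minus its own profit.

Fix $\kappa\ge1$. An *order-$\kappa$ method* receives the ladders, margins, business rules, and $\lambda$. It also receives the expected sales in every slot under every calendar with at most $\kappa$ promotions, feasible or not. It returns a feasible calendar, possibly at random. We define $\mathcal R(\lambda,\kappa)$ as the infimum over these methods of the worst-case expected loss over instances of all sizes.

## 3. Solution Approach

Fix $\mathbf p$ and write $S=S(\mathbf p)$. For $A\subseteq S$, let $\mathbf p_A$ keep the promotions in $A$ and use regular prices elsewhere. The contribution of $A$ and the total contribution of order $k$ are
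$$b_A=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,\Pi(\mathbf p_C),\qquad B_k(\mathbf p)=\sum_{A\subseteq S,\ |A|=k}b_A .$$
Thus $\Pi(\mathbf p)=\sum_kB_k(\mathbf p)$, and $App(\kappa)$ maximizes $\sum_{k\le\kappa}B_k(\mathbf p)$. If each type shops in one period, sets that span several periods contribute zero, and this is exactly the method of Cohen et al. (2021). Otherwise, we include those sets, as they do for pairs in their Corollary 1.

**Proposition 1.** *Under Assumptions 1 and 2:*

a. *The objective of $App(\kappa)$ differs from $\Pi$ by at most $2\lambda(\lambda-1)^\kappa$ on $\mathcal P$. There are instances in which the difference approaches $(\lambda-1)^\kappa$.*

b. *If $\lambda>2$ and $\kappa$ is even, there are instances with one type, one period, two prices, and no business rules in which the optimal profit is one and the profit of the $App(\kappa)$ solution tends to zero as $N\to\infty$.*

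We therefore consider the *weighted* approximation
$$\max_{\mathbf p\in\mathcal P}\ \widehat\Pi(\mathbf p),\qquad \widehat\Pi(\mathbf p)=\sum_{k=0}^{\kappa}\alpha_kB_k(\mathbf p). \tag{2}$$
Its integer program is that of $App(\kappa)$ with rescaled objective coefficients.

To define the weights, put $\ell=\lambda+(\lambda-1)/\kappa$. Let $Z(y)$ be the power series with $Z(0)=0$ that solves
$$\frac{Z}{(1-Z)^{\ell}}=\frac1\ell\left(1+\frac1\ell\right)^{\ell-1}y\left(\frac{1-\rho(\ell)^2y}{1-y}\right)^{\ell}. \tag{3}$$
Its coefficients are found one at a time by matching powers of $y$. Writing $[y^j]$ for the coefficient of $y^j$, set
$$\alpha_k=\sum_{j=0}^{\kappa}[y^j]\,Z(y)^k. \tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, the weights (4) satisfy*
$$|\widehat\Pi(\mathbf p)-\Pi(\mathbf p)|\le150\,\lambda^2(\kappa+1)\rho^\kappa\qquad\text{for all }\mathbf p\in\mathcal P.$$
*Hence the loss of an optimal solution of (2) is at most twice this bound.*

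**Theorem 2.** *For every $\lambda>1$, there is $c(\lambda)>0$ such that every order-$\kappa$ method has expected loss at least $c(\lambda)\kappa^{-3}\rho^\kappa$ on some instance satisfying Assumptions 1 and 2. The instance can have one period, two prices, no business rules, and promotions that multiply every item's attraction by exactly $\lambda$. Its number of items depends on $\lambda$ and $\kappa$.*

### 3.1. Choosing the Weights

Suppose that each promotion of $\mathbf p$ is retained independently with probability $z$. The expected profit is the polynomial
$$\Phi_{\mathbf p}(z)=\sum_{A\subseteq S}z^{|A|}(1-z)^{|S\setminus A|}\Pi(\mathbf p_A)=\sum_kB_k(\mathbf p)z^k. \tag{5}$$
We know its first $\kappa+1$ coefficients and want its value at $z=1$.

Call a bounded, simply connected domain $\Omega\subset\mathbb C$ *admissible* if it contains $0$ and $1$ and is symmetric about the real axis. Let $\omega$ be its conformal map onto the unit disk with $\omega(0)=0$ and $\omega(1)>0$. We call $\omega(1)$ the *rate* of $\Omega$. By uniqueness, $\omega$ commutes with conjugation. It therefore maps $\Omega\cap\mathbb R$ increasingly onto $(-1,1)$.

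**Lemma 1.** *Let $\Omega$ be admissible with rate $\varrho$. Define real weights by (4), with $Z(y)=\omega^{-1}(\varrho y)$. If $|\Phi_{\mathbf p}|\le M$ on $\Omega$, then*
$$|\widehat\Pi(\mathbf p)-\Pi(\mathbf p)|\le \frac{M\varrho^{\kappa+1}}{1-\varrho}.$$

**Proof.** The Taylor coefficients $c_j$ of $\Phi_{\mathbf p}\circ\omega^{-1}$ satisfy $|c_j|\le M$ by Cauchy's estimate. We have $\Pi(\mathbf p)=\sum_{j\ge0}c_j\varrho^j$, and (4) gives $\widehat\Pi(\mathbf p)=\sum_{j\le\kappa}c_j\varrho^j$. ∎

It remains to find the right domain. For $|x|<1$, define, with the principal branch,
$$H_\lambda(x)=\frac xq\,\bigl(\lambda(1-x)\bigr)^{1/a}.$$
Set
$$K_\lambda=\{x:|x|\le q,\ |H_\lambda(x)|\le1\},\qquad \Omega_\lambda=\left\{z\in\mathbb C:\frac1{1-z}\notin K_\lambda\right\},$$
where $z=1$ corresponds to $x=\infty$.

**Lemma 2.** *The domain $\Omega_\lambda$ is admissible and has rate $(\lambda-1)/(\lambda+1)$. Its boundary points satisfy $|H_\lambda(1/(1-z))|=1$ and $|1-z|\le e^2/q$. Its series $Z$ solves (3) with $\ell=\lambda$. Moreover, the set $\{x:|x|<q,\ |H_\lambda(x)|<1\}$ is connected.*

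### 3.2. Performance Bound

The next lemma is the reason that the bound does not depend on the number of items or on how a shopper divides her attention among them.

**Lemma 3.** *For each $z\in\partial\Omega_\lambda$ other than $-1/a$, there is $\xi\in\mathbb C$ with $|\operatorname{Im}\xi|<\operatorname{Re}\xi$ such that*
$$|1-z+ze^{-y\xi}|\le e^{y\operatorname{Re}\xi/a}\qquad\text{for all }y\ge0 .$$

**Proof of Theorem 1.** Fix a feasible calendar and one type, and normalize $D(\bar{\mathbf p})=1$. Let $u_v=w_v(p_v)-w_v(\bar p_v)$. Then $u_v\ge0$ and $\sum_vu_v\le a$. The profit from this type at $\mathbf p_A$ is
$$\frac{h_0+\sum_{v\in A}h_v}{1+\sum_{v\in A}u_v},$$
where $h_0$ is its regular profit and $h_v=m_v(p_v)w_v(p_v)-m_v(\bar p_v)w_v(\bar p_v)$. In particular, $|h_0|\le1$ and $\sum_v|h_v|\le\lambda+1$.

If $\operatorname{Re}\xi>0$ and $D>0$, then $1/D=\xi\int_0^\infty e^{-\tau\xi D}d\tau$. Substituting in (5), the polynomial of this type is
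$$\xi\int_0^\infty e^{-\tau\xi}\Bigl[h_0\prod_{v\in S}f_v+\sum_{v\in S}h_vz\,e^{-\tau\xi u_v}\prod_{v'\in S\setminus\{v\}}f_{v'}\Bigr]d\tau,\qquad f_v=1-z+ze^{-\tau\xi u_v}. \tag{6}$$

Take $z\in\partial\Omega_\ell$ other than $-1/(\ell-1)$, and choose $\xi$ by Lemma 3 with $\ell$ in place of $\lambda$. Every product in (6) then has modulus at most $\exp(\tau a\operatorname{Re}\xi/(\ell-1))$. We also have $|\xi|\le\sqrt2\operatorname{Re}\xi$, and Lemma 2 gives $|z|\le9\ell/(\ell-1)$. Hence (6) has modulus at most
$$\sqrt2\,\bigl(1+(\lambda+1)|z|\bigr)\frac{\ell-1}{\ell-\lambda}\le\frac{27\ell^2}{\ell-\lambda}.$$
Continuity and the maximum principle extend this bound to $\Omega_\ell$, and averaging over types preserves it.

Since $(\ell-1)/(\ell-\lambda)=\kappa+1$ and $\rho(\ell)/(1-\rho(\ell))=(\ell-1)/2$, Lemmas 1 and 2 bound the error by $13.5\,\ell^2(\kappa+1)\rho(\ell)^\kappa$. Finally, $\ell\le2\lambda$ and $\rho(\ell)^\kappa\le(1+1/\kappa)^\kappa\rho^\kappa\le e\rho^\kappa$. ∎

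### 3.3. Optimality of the Rate

The hard instances consist of shoppers who divide their attention equally among $n$ items. For $n\ge1$, define
$$\varphi_{n,a}(z)=\sum_{j=0}^n\binom nj\frac{z^j(1-z)^{n-j}}{1+aj/n}.$$
The next lemma says that, up to order $\kappa$, a signed mixture of such shoppers imitates a shopper who ignores promotions.

**Lemma 4.** *There is a finitely supported real sequence $(\sigma(n))_{n\ge1}$ such that*
$$\sum_n\sigma(n)\varphi_{n,a}(z)=1+O(z^{\kappa+1})\qquad\text{and}\qquad \sum_n|\sigma(n)|\le\frac{82\lambda^4(\kappa+1)^2}{a\,\rho^{\kappa}}.$$

**Proof of Theorem 2.** Each item has margin $1$ at the regular price and $(\lambda+1)/(2\lambda)$ on promotion. A promotion multiplies its attraction by $\lambda$.

*Step 1: Shoppers.* A shopper of class $(s,n)$ considers a uniformly random set of $n$ of the $N$ items. Each has regular attraction $s/n$, the other items have attraction zero, and the outside option has attraction $1-s$. We also use a class with $s=0$, which never buys.

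If a fraction $f$ of her items is promoted, her total attraction is $D=1+asf$, and the gain over regular prices is
$$\frac{as(\tfrac12-s)f}{1+asf}.$$
Let $\Delta(s)$ be this gain at $f=1$. The gain is at most $f\Delta(s)$ if $s\ge1/2$ or $s=0$. It equals $f\Delta(s)$ if $n=1$, because then $f\in\{0,1\}$.

She makes no purchase with probability $(1-s)/D$ and buys a promoted item with probability $(\lambda/a)(1-1/D)$. By symmetry among the items, the sales of any population of these classes are therefore determined by $\mathbb E[1/D]$ and $\mathbb E[s/D]$.

*Step 2: Indistinguishable populations.* Put $s_*=\kappa/(\kappa+1)$. For $s\in\{s_*,1\}$, apply Lemma 4 with $1+as$ in place of $\lambda$ to obtain a signed measure $\sigma_s$ on the classes $(s,n)$. Choose $N$ larger than $\kappa$ and than every $n$ used.

Let $d_k$ be the $\sigma_s$-weighted sum of $\mathbb E[1/D]$ when $k$ items are promoted. The lemma gives
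$$\sum_k\binom Nkz^k(1-z)^{N-k}(d_k-1)=O(z^{\kappa+1}).$$
Thus $d_k=1$ for $k\le\kappa$. In particular, $\sigma_s$ has total mass one.

Let $\sigma=\sigma_{s_*}-s_*\sigma_1-(1-s_*)\delta_0$, where $\delta_0$ is a unit mass on the class that never buys. This measure has total mass zero, and it integrates both $1/D$ and $s/D$ to zero whenever at most $\kappa$ items are promoted. Its normalized positive and negative parts, $P^\pm=2\sigma^\pm/\|\sigma\|_1$, thus have identical sales on all such calendars. Since $s_*\ge1/2$ and $\rho(1+as_*)\ge s_*\rho$, we have $\|\sigma\|_1=O_\lambda(\kappa^2\rho^{-\kappa})$.

*Step 3: Different optimal decisions.* Let $\bar\Delta\in[-1/2,0]$ be the mean of $\Delta$ under $(P^++P^-)/2$. Note that $\Delta(1/4)=a/(16+4a)$, and put
$$\eta=\frac{\Delta(1/4)}{\Delta(1/4)-\bar\Delta}\in[\Delta(1/4),1].$$
Form two instances by mixing $P^\pm$, with weight $\eta$, and the class $(1/4,1)$, with weight $1-\eta$. The gains from promoting all items in the two instances sum to zero. They equal $\pm\delta$, where
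$$\delta=\frac{\eta\,\bigl(\Delta(s_*)-s_*\Delta(1)\bigr)}{\|\sigma\|_1}=\frac{\eta}{\|\sigma\|_1}\cdot\frac{as_*(1-s_*)(\lambda+1)}{2\lambda(1+as_*)}=\Omega_\lambda(\kappa^{-3}\rho^\kappa).$$

For any promoted set $A$, each class has $\mathbb Ef=|A|/N$. By Step 1, the gains of $A$ in the two instances sum to at most zero, whereas the optimal gains sum to at least $\delta$. An order-$\kappa$ method has the same output distribution on both instances, so its expected loss is at least $\delta/2$ on one of them. ∎

## 4. Insights

### 4.1. How Many Promotions Must Be Tested Together

By (1), the smallest order that guarantees a loss of at most $\varepsilon$ is
$$\frac{\ln(1/\varepsilon)}{\ln\frac{\lambda+1}{\lambda-1}}+O_\lambda\bigl(\ln\ln(1/\varepsilon)\bigr)\qquad\text{as }\varepsilon\to0.$$
The coefficient of $\ln(1/\varepsilon)$ is at most $\lambda/2$ and is asymptotic to $\lambda/2$ for large lifts. The strength of promotions thus determines the required order, however large the category is.

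**Table 1.** Exponential rate of the worst-case prediction error

| Lift $\lambda$ | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|
| $App(\kappa)$ | 1/2 | 1 | 2 | 4 |
| Weighted $App(\kappa)$, which is optimal | 1/5 | 1/3 | 1/2 | 2/3 |

Theorem 2 is a limit on information. A retailer who knew every type could use Chebyshev's classical approximation of $1/D$ on $[1,\lambda]$ to build an objective of degree $\kappa$ with rate $(\sqrt\lambda-1)/(\sqrt\lambda+1)$. Having to rely on small calendars replaces $\sqrt\lambda$ by $\lambda$ in this expression.

### 4.2. Assortments

Offering a product can be viewed as promoting a slot whose regular attraction is zero.

**Corollary 1.** *Consider mixed logit models in which every type makes no purchase from the assortment $S$ with probability at least $1/\lambda$.*

a. *A fixed linear combination of the purchase probabilities on subsets of size at most $\kappa$ predicts those on $S$ with $\ell_1$ error at most $150\lambda^2(\kappa+1)\rho^\kappa$.*

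b. *For large $|S|$, two such models can agree on all subsets of size at most $\kappa$ while their no-purchase probabilities on $S$ differ by $\Omega_\lambda(\kappa^{-2}\rho^\kappa)$.*

**Proof.** For (a), apply Theorem 1 to every margin vector in $[-1,1]^S$ and use the linearity of (2). For (b), let class $n$ give attraction $1$ to the outside option and $a/n$ to each of $n$ uniformly random products. Subtract from the measure of Lemma 4 a unit mass on shoppers who never buy. As in Step 2 above, the normalized positive and negative parts agree on small assortments. Their no-purchase probabilities on $S$ differ by $2q/(\|\sigma\|_1+1)$. ∎

## 5. Other Demand Models

Lemma 1 does not rely on the logit form. We apply it to two further models. In each, types may be mixed arbitrarily, and margins lie in $[-1,1]$.

- **Independent shocks.** Given her type, a shopper has independent utilities for the slots and the outside option, and she chooses the largest. The utility of slot $v$ has a survival function $G_v(y;p_v)$ that is continuous on $\mathbb R$. A slot with utility $-\infty$ is never bought. We assume $G_v(y;\bar p_v)\le G_v(y;p_v)\le\lambda G_v(y;\bar p_v)$ for all $y$.
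- **Baskets.** A shopper makes a logit choice among baskets $J$, each involving at most $b$ slots. Basket $J$ has attraction $w_J\prod_{v\in J}\gamma_{Jv}(p_v)$, where $w_J\ge0$ is arbitrary and $\gamma_{Jv}(p_v)\ge\gamma_{Jv}(\bar p_v)=1$. Its margin depends only on the prices of its slots, and the total attraction satisfies Assumption 2. This model allows complements and purchases of several units.

**Theorem 3.** *In each model, there are weights that depend only on $\lambda$, $\kappa$, and (for baskets) $b$ such that the following bounds hold for every feasible calendar.*

a. *Under independent shocks, $|\widehat\Pi-\Pi|=O_\lambda\bigl(\kappa(1-1/\lambda)^\kappa\bigr)$.*

b. *For baskets, $|\widehat\Pi-\Pi|=O_{\lambda,b}(\varrho^\kappa)$ for some $\varrho=\varrho(\lambda,b)<1$.*

Because $(1-1/\lambda)^2\le\rho$, general independent shocks require asymptotically at most twice the order needed for logit.

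## 6. Conclusions

Under mixed logit demand with bounded lift, small calendars determine the profit of every feasible calendar up to a geometrically small error, uniformly in the size of the problem. The best possible rate is $(\lambda-1)/(\lambda+1)$, and rescaling the coefficients of $App(\kappa)$ attains it.

Our constants are not optimized and give no useful numerical guarantee at $\kappa=2$ for typical lifts. We have not addressed sampling noise or the complexity of solving (2). The optimal rate for baskets also remains open.

## Appendix. Proofs

**Proof of Proposition 1.** Use (6) with $\xi=1$, so that $f_v=1-zg_v$ with $g_v=1-e^{-\tau u_v}\in[0,1]$. By the Bonferroni inequalities, truncating a product of these factors after degree $j$ changes its value at $z=1$ by at most
$$\frac{(\sum_vg_v)^{j+1}}{(j+1)!}\le\frac{(a\tau)^{j+1}}{(j+1)!}.$$
Take $j=\kappa$ in the first product and $j=\kappa-1$ in the others. Integration bounds the error by $a^{\kappa+1}+(\lambda+1)a^\kappa=2\lambda a^\kappa$.

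Next, take one type with no outside option and $N$ identical items. Let promotions multiply attractions by $\lambda$ and reduce margins from one to zero. Promoting a fraction $f$ of the items earns $\pi(f)=1-\lambda f/(1+af)$. The contribution of each $k$-set is the $k$th forward difference of $\pi$ at zero with step $1/N$. Hence the objective of $App(\kappa)$ converges uniformly to the Taylor polynomial
$$1-\frac{\lambda f\,\bigl(1-(-af)^\kappa\bigr)}{1+af}.$$
Its error at $f=1$ has modulus $a^\kappa$, which completes (a).

If $a>1$ and $\kappa$ is even, this polynomial is at most one on $[0,1/a]$, equals one at $1/a$, and increases strictly afterward. The fraction selected by $App(\kappa)$ therefore tends to one. Its profit tends to $\pi(1)=0$, whereas the optimum is $\pi(0)=1$. ∎

**Proof of Lemma 2.** Write $H=H_\lambda$ and $K=K_\lambda$.

*Geometry.* For $0<|x|<q$,
$$\operatorname{Re}\frac{xH'(x)}{H(x)}\ge1-\frac{|x|}{a(1-|x|)}>0.$$
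Thus $|H|$ increases strictly along each ray from the origin up to radius $q$. On $|x|=q$, we have $|H|\ge1$, with equality only at $x=q$. It follows that $K$ and $\{|x|<q,\ |H|<1\}$ are star-shaped neighborhoods of zero, and that $|H|=1$ on $\partial K$. The complement of $K$ in the Riemann sphere is simply connected, so $\Omega_\lambda$ is admissible.

On $\partial K$, we have $1=|H(x)|\le(|x|/q)(1+2a)^{1/a}\le e^2|x|/q$. This gives $|1-z|\le e^2/q$.

If $x=1/(1-z)\in K$, then $|1/z|=|x/(1-x)|\le a$. Hence $\Omega_\lambda$ contains the disk $|z|<1/a$. The point $z=-1/a$, which corresponds to $x=q$, lies on its boundary.

*Rate.* Let $\varrho=\omega(1)$ and
$$U(z)=\ln\frac{\lambda q^{-a}|z|}{|1-z|^{\lambda}}.$$
On $\partial\Omega_\lambda$, this equals $a\ln|H(x)|=0$. We claim that
$$U=\ln|\omega|-\lambda\ln\left|\frac{\omega-\varrho}{1-\varrho\omega}\right|. \tag{A.1}$$
Indeed, the difference of the two sides is harmonic, has removable singularities at $0$ and $1$, and tends to zero at the boundary.

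Let $z$ decrease to $-1/a$ along the real axis and write $\omega(z)=-(1-\epsilon)$, so that $\epsilon\to0$. The right side of (A.1) is
$$\left(\lambda\frac{1-\varrho}{1+\varrho}-1\right)\epsilon+O(\epsilon^2).$$
On the real axis, both $U$ and $U'(z)=1/z+\lambda/(1-z)$ vanish at $-1/a$. Hence $U(z)=O((z+1/a)^2)$. Schwarz's lemma on the disk $|z|<1/a$ gives $|\omega(z)|\le a|z|$, that is, $\epsilon\ge a(z+1/a)$. Therefore $U=O(\epsilon^2)$. The coefficient of $\epsilon$ must vanish, so $\varrho=(\lambda-1)/(\lambda+1)$.

*Series.* By (A.1), the analytic functions
$$\lambda q^{-a}z(1-z)^{-\lambda}\qquad\text{and}\qquad \omega\left(\frac{1-\rho\omega}{\rho-\omega}\right)^{\lambda}$$
have equal moduli near zero. Both have a positive derivative at zero, so they coincide. Substituting $\omega=\rho y$ and using $q/\rho=1+1/\lambda$ gives (3). ∎

**Proof of Lemma 3.** Let $x=1/(1-z)$, so that $|x|\le q$ and $x\ne q$. Then $\operatorname{Re}\lambda(1-x)>1$. Put $\xi=\ln(\lambda(1-x))$, which satisfies $\operatorname{Re}\xi>0$ and $|\operatorname{Im}\xi|<\pi/2$. Define
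$$F(\zeta)=\frac{|e^\zeta-\lambda|\,e^{\operatorname{Re}\zeta/a}}{a}.$$
Then $F(\xi)=|H_\lambda(x)|=1$ and $z=e^\xi/(e^\xi-\lambda)$. Consequently,
$$|1-z+ze^{-y\xi}|=F\bigl((1-y)\xi\bigr)\,e^{y\operatorname{Re}\xi/a}.$$

Write $s_0=\operatorname{Re}\xi$, $c=|\operatorname{Im}\xi|/s_0$, and $\gamma=1+2/a$. Squaring shows that $F(s\xi/s_0)\le1$ is equivalent to
$$E(s):=a^2e^{-\gamma s}-\lambda^2e^{-s}-e^s+2\lambda\cos(cs)\ge0.$$
We must show that $c<1$ and that $E\ge0$ on $(-\infty,s_0]$.

We have $E(0)=E'(0)=E(s_0)=0$ and
$$E''+c^2E=g,\qquad g(s)=a^2(\gamma^2+c^2)e^{-\gamma s}-(1+c^2)(\lambda^2e^{-s}+e^s).$$
Therefore
$$E(s)=\int_0^sk(s-t)g(t)\,dt,$$
where $k(t)=\sin(ct)/c$, or $k(t)=t$ if $c=0$. Since $cs_0<\pi/2$, the function $k$ is positive on $(0,s_0]$, and $k'/k$ is decreasing there.

The function $e^{\gamma s}g(s)$ is strictly decreasing. Because $E(s_0)=0$, it follows that $g$ changes sign exactly once, from positive to negative, at some $t_0\in(0,s_0)$. In particular, $0<g(0)=2\lambda(1-c^2)$, so $c<1$.

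Fix $s\in(0,s_0)$. Put $\psi(t)=k(s-t)/k(s_0-t)$ for $t\le s$, and $\psi(t)=0$ for $t>s$. This function is nonincreasing on $[0,s_0]$, so $(\psi(t)-\psi(t_0))g(t)\ge0$. Hence
$$E(s)=\int_0^{s_0}\psi(t)k(s_0-t)g(t)\,dt\ge\psi(t_0)E(s_0)=0.$$

For $s\le0$, we use $a\gamma=\lambda+1$ and $e^{-\gamma s}\ge e^{-s}\ge1$ to obtain
$$E''(s)\ge(\lambda+1)^2-\lambda^2-1-2\lambda c^2>0.$$
Together with $E(0)=E'(0)=0$, this gives $E(s)\ge0$. ∎

**Proof of Lemma 4.** Put $r=n/a$. From $\varphi_{n,a}(z)=r\int_0^1y^{r-1}(1-z(1-y))^n\,dy$, the coefficient of $(-z)^k$ is
$$\mu_k(n)=\frac{n(n-1)\cdots(n-k+1)}{(r+1)\cdots(r+k)}\in[0,a^k].$$
Set $\mu_0(0)=1$ and $\mu_k(0)=0$ for $k\ge1$.

*Step 1: An expansion.* Define
$$\pi_n(x)=\binom{n+r}{n}x^n(1-x)^r\left(1-\frac xq\right),\qquad n\ge0.$$
The quantity $\binom{n+r}{n}q^n(1-q)^{r+1}$ is a negative binomial probability and hence at most one. It follows that $|\pi_n(x)|\le2\lambda|H_\lambda(x)|^n$ for $|x|\le q$. We claim that
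$$\sum_{n\ge0}\pi_n(x)\mu_k(n)=\left(\frac x{1-x}\right)^k\qquad\text{if }|x|<q\text{ and }|H_\lambda(x)|<1. \tag{A.2}$$

We use the following identity (Graham et al. 1994, equation (5.61)). If $\mathcal B=1+y\mathcal B^\beta$ with $\mathcal B(0)=1$, then for small $y$,
$$\sum_{j\ge0}\binom{\beta j+\nu}{j}y^j=\frac{\mathcal B^\nu}{1-\beta+\beta/\mathcal B}.$$
Take $\beta=1/q$, $\nu=\beta k$, $j=n-k$, and $y=x(1-x)^{1/a}$, so that $\mathcal B=1/(1-x)$. Because $\binom{n+r}{n}\mu_k(n)=\binom{\beta n}{n-k}$, the identity gives (A.2) near zero. The series in (A.2) converges locally uniformly on the stated set, which is connected by Lemma 2. Analytic continuation proves the claim.

*Step 2: An extrapolation inequality.* Let $R(n)=\sum_{k\le\kappa}c_k\mu_k(n)$ with real $c_k$. We show that
$$|R(0)|\le L\sup_{n\ge1}|R(n)|,\qquad L=\frac{2e^3\lambda^4(\kappa+1)^2}{a\rho^\kappa}. \tag{A.3}$$
We may assume $R(0)=1$. Let $\epsilon$ be the supremum and $Q(t)=\sum_kc_kt^k$.

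Put $a'=a\kappa/(\kappa+1)$, $\lambda'=1+a'$, and $q'=a'/\lambda'$. For $x\in K_{\lambda'}$, we have $|x|\le q'$ and $|x|^{a'}|1-x|\le(q')^{a'}(1-q')$. Hence
$$|H_\lambda(x)|^a\le\frac{(q')^a(1-q')}{q^a(1-q)}\le e^{-2\lambda(q-q')^2}.$$
The last step is Pinsker's inequality for Bernoulli distributions with means $q$ and $q'$. Since $q-q'\ge a/(\lambda^2(\kappa+1))$, summing the geometric series gives $\sum_{n\ge1}|\pi_n(x)|\le\lambda^4(\kappa+1)^2/a$. By (A.2),
$$\left|Q\left(\frac x{1-x}\right)-1+\frac xq\right|\le\frac{\epsilon\lambda^4(\kappa+1)^2}{a}\qquad\text{on }K_{\lambda'}. \tag{A.4}$$

Now define $W(z)=1+q(1-z)\bigl(Q(-1/z)-1\bigr)$. Its only possible finite pole is at zero and has order at most $\kappa$, and $W(1)=1$. With $x=1/(1-z)$, the modulus of $W$ is $q|1-z|$ times the left side of (A.4). On $\partial\Omega_{\lambda'}$, Lemma 2 gives $q|1-z|\le e^2q/q'\le2e^2$.

Let $\omega$ be the conformal map of $\Omega_{\lambda'}$. The maximum principle, applied to the analytic function $W\omega^\kappa$ at $z=1$, yields
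$$\rho(\lambda')^\kappa\le\frac{2e^2\epsilon\lambda^4(\kappa+1)^2}{a}.$$
Since $\rho(\lambda')^\kappa\ge(\kappa/(\kappa+1))^\kappa\rho^\kappa\ge\rho^\kappa/e$, this proves (A.3).

*Step 3: Duality.* Let $\mathcal C\subset\mathbb R^{\kappa+1}$ be the convex hull of the vectors $\pm(\mu_0(n),\ldots,\mu_\kappa(n))$ for $n\ge1$. By (A.3) and the separation theorem, $(1,0,\ldots,0)\in L\overline{\mathcal C}$. The origin lies in the relative interior of $\mathcal C$, so $\overline{\mathcal C}\subseteq2\mathcal C$. A representation of $(1,0,\ldots,0)$ as an element of $2L\mathcal C$ is the required sequence. ∎

**Proof of Theorem 3.** In each part, we bound the polynomial (5) of one type on an admissible domain and apply Lemma 1.

(a) Put $q'=q+(1-q)/(\kappa+1)$ and $\delta=1-q/q'$. The disk $|1-z|<1/q'$ is admissible and has rate $q'$. Write $G_v^0$ and $G_v^1$ for the survival functions at $\bar p_v$ and $p_v$, and let $F_v^j=1-G_v^j$. If $F_{\mathrm{out}}$ is the distribution function of the outside utility, then (5) equals
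$$\sum_v\int_{\mathbb R}F_{\mathrm{out}}\prod_{v'\ne v}\bigl((1-z)F_{v'}^0+zF_{v'}^1\bigr)\,\bigl[(1-z)m_v(\bar p_v)\,dF_v^0+z\,m_v(p_v)\,dF_v^1\bigr].$$

Since $0\le G^1-G^0\le qG^1$, each factor satisfies, on the disk,
$$|1-G^1+(1-z)(G^1-G^0)|\le1-\delta G^1\le1-\delta G^0.$$
For $j=0,1$, the product rule gives
$$\sum_v\int\prod_{v'\ne v}(1-\delta G_{v'}^j)\,dF_v^j=\frac1\delta\int d\prod_v(1-\delta G_v^j)\le\frac1\delta.$$
Thus $|\Phi_{\mathbf p}|\le(|1-z|+|z|)/\delta=O_\lambda(\kappa)$. The result follows because $(q')^\kappa\le e^{1/a}q^\kappa$ and $1-q'\ge1/(2\lambda)$.

(b) Normalize the regular total attraction to one. Expanding the products $\prod_v(1+(\gamma_{Jv}-1))$ gives
$$D(\mathbf p_A)=1+\sum_{\emptyset\ne C\subseteq A}u_C,$$
where $u_C\ge0$, $\sum_Cu_C\le a$, and $u_C=0$ for $|C|>b$. The numerator of the profit is a sum of functions $h_J(A)$, each depending on at most $b$ slots, with $\sum_J\max_A|h_J(A)|\le\lambda$.

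For fixed $\tau$, mark each nonempty $C$ independently with probability $1-e^{-\tau u_C}$. Then
$$\frac1{D(\mathbf p_A)}=\int_0^\infty e^{-\tau}\Pr(A\text{ contains no marked set})\,d\tau.$$

Put $R=|z|+|1-z|\ge1$. If a function of $A$ has modulus at most one and depends on at most $j$ slots, its polynomial (5) has modulus at most $R^j$. Conditioning on the marks therefore gives
$$|\Phi_{\mathbf p}(z)|\le\lambda R^b\int_0^\infty e^{-\tau}\prod_C\bigl(1+(R^b-1)\tau u_C\bigr)\,d\tau.$$
This is at most $2\lambda(1+1/(2a))$ on the ellipse $R^b<1+1/(2a)$. That ellipse is admissible and depends only on $\lambda$ and $b$. ∎
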